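# Rectangular versus optimal facilities in $\mathbb R^n$. Worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost by requiring a facility of given volume to be a rectangle. The best rectangle is compared with the best region of any shape, the objective being the average distance to an arbitrary demand with finite mean. For rectangles parallel to the axes, the supremum of the ratio over all dimensions and demands is $\sqrt{\pi e/6}=1.1930\ldots$ for the Euclidean norm and $2.9329\ldots$ over all absolute norms. If the rectangle may be rotated, the worst ratio in $\mathbb R^n$ has order $\sqrt{\log n}$ over all norms and order $\sqrt n$ over all gauges. No other fixed shape, even with free affine deformation, improves the first order, and no convex one improves the second.

*Keywords:* Regional location; Facility shape; Average distance; Worst-case analysis

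## 1. The model

Carrizosa, Muñoz-Márquez and Puerto [1] choose the center and the sides of a rectangular facility of given volume so as to minimize its average distance to a demand, and they show that this is a convex program. Without the restriction on the shape, the best facility is a sublevel set of the ordinary Weber objective, as is classical in facility design [2]. It is then natural to ask what the restriction costs, and whether some other standard shape would cost less.

We know of no earlier answer for a general demand. Squares have been compared with optimal shapes for the distance between two points of the same region [3]. The number $\pi e/6$ is the limiting ratio of the second moments of a cube and a ball of equal volume, known in coding as the shaping gain [4]. For one customer and an *ellipsoidal* facility, recent mean-norm estimates [5–7] say that the worst loss over all norms has order $\sqrt{\log n}$. The bad norm there is $l_\infty$, for which a rectangle loses nothing. For general convex shapes, the method of Gluskin [8] gives a lower bound of order $\sqrt n$ when the *largest* distance is measured [9], but this does not bound the average.

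Let $n\ge2$, let $\gamma$ be a gauge on $\mathbb R^n$ with unit ball $K$, and let the demand $A$ have a distribution $p$ with finite mean. We speak of *one customer* if $p$ is a point mass. A *region* is a bounded measurable set $S$ with Lebesgue measure $\mu(S)>0$. Put

$$\overline d_a(S)=\frac1{\mu(S)}\int_S\gamma(s-a)\,\mathrm ds,\qquad \overline d_A(S)=\int\overline d_a(S)\,\mathrm dp(a).$$

Given $k>0$, the *loss* of a family $\mathcal F$ of regions is

$$\Lambda(\mathcal F)=\frac{\inf\{\overline d_A(S):S\in\mathcal F,\ \mu(S)=k\}}{\inf\{\overline d_A(S):S\text{ a region},\ \mu(S)=k\}}.$$

We consider three families:

- $\mathcal R$, the oriented rectangles $R(c,\alpha)=\prod_i[c_i-\alpha_i,c_i+\alpha_i]$ of [1];
- $\mathcal R^*$, the rectangles in any orientation;
- $\mathcal A(S_0)$, the invertible affine images of a region $S_0$.

Section 2 finds the best dimension-free bounds on $\Lambda(\mathcal R)$ for the Euclidean norm and for absolute norms. Section 3 finds the order of the worst value of $\Lambda(\mathcal R^*)$ for norms and for gauges. Its main result, Theorem 13, shows that for *every* region $S_0$, convex or not, some norm makes $\Lambda(\mathcal A(S_0))$ at least a constant times $\sqrt{\log n}$.

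Throughout, $|\cdot|$ is the Euclidean norm, $\omega_n$ is the volume of its unit ball, and $G$ is a standard Gaussian vector. The letter $C$ denotes a positive absolute constant, which may change from line to line.

## 2. The loss of an oriented rectangle

### 2.1. General properties

All our upper bounds hold customer by customer. Given a region $S$, we find a rectangle $R$ of the same volume with $\overline d_a(R)\le\lambda\,\overline d_a(S)$ for every $a$. Integration then bounds the loss by $\lambda$ for every demand.

**Lemma 1.** *If $S$ has volume $k$ and centroid $c$, then for every $a$*

$$\overline d_a(S)\ge\gamma(c-a),\qquad \overline d_a(S)\ge\frac n{n+1}\Big(\frac k{\mu(K)}\Big)^{1/n}.$$

*The second bound is attained when $S-a$ is a dilate of $K$.*

**Proof.** The first bound is Jensen's inequality. Let $t=(k/\mu(K))^{1/n}$. The proportion of $S$ on which $\gamma(s-a)\le u$ is at most $(u/t)^n$. Hence $\overline d_a(S)\ge\int_0^t(1-(u/t)^n)\,\mathrm du$, with equality for $S=a+tK$. ∎

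**Lemma 2.** *Suppose that $\gamma$ and $p$ are invariant under $x\mapsto-x$ and under a transitive group of permutations of the coordinates. Then the oriented cube centered at the origin is optimal among the oriented rectangles of its volume.*

**Proof.** The function $\overline d_A(R(c,\alpha))$ is convex in $(c,\alpha)$ and non-decreasing in each $\alpha_i$ [1, Theorem 2 and Corollary 6]. Averaging over the symmetries replaces $c$ by $0$ and each $\alpha_i$ by the arithmetic mean of the $\alpha_i$, without increasing the objective. This mean can then be lowered to the geometric mean. ∎

### 2.2. The Euclidean norm

Let $X$ be uniform on $[-\frac12,\frac12]^n$, and put

$$m_n=E|X|,\qquad r_n=\frac n{n+1}\,\omega_n^{-1/n},\qquad \rho_n=\frac{m_n}{r_n},\qquad\kappa=\frac n{n+1}.$$

By Lemmas 1 and 2, $\rho_n$ is the loss for one customer. For other demands we need to combine the two bounds of Lemma 1.

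**Lemma 3.** *If $\gamma$ is the Euclidean norm and $S$ has volume $1$ and centroid $c$, then*

$$\overline d_a(S)^2\ge r_n^2+\kappa|c-a|^2.$$

**Proof.** Write $c-a=\delta u$ with $|u|=1$ and $\delta\ge0$. For $0\le\varepsilon<1$, the function $|y|-\varepsilon\langle u,y\rangle$ is a gauge. Its unit ball is an ellipsoid with a focus at the origin, one semi-axis $(1-\varepsilon^2)^{-1}$ and $n-1$ semi-axes $(1-\varepsilon^2)^{-1/2}$. Lemma 1 for this gauge gives

$$\overline d_a(S)\ge\varepsilon\delta+r_n(1-\varepsilon^2)^{1/(2\kappa)}.$$

Take $\varepsilon=\sqrt\kappa\sin\theta$ with $0\le\theta\le\pi/2$. By Bernoulli's inequality, $(1-\varepsilon^2)^{1/\kappa}\ge\cos^2\theta$. Thus $\overline d_a(S)\ge\sqrt\kappa\,\delta\sin\theta+r_n\cos\theta$, and we maximize over $\theta$. ∎

**Theorem 4.** *For the Euclidean norm, every demand and every $k$, one has $\Lambda(\mathcal R)\le\sqrt{\pi e/6}$. If $n\ge14$, then $\Lambda(\mathcal R)\le\rho_n$, with equality for one customer. Moreover $\rho_n\to\sqrt{\pi e/6}$, so the first constant is the best one valid in all dimensions.*

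**Proof.** By scaling, assume $k=1$. Let $S$ have volume $1$ and centroid $c$, let $Q$ be the oriented unit cube centered at $c$, and put $\delta=|c-a|$. Stirling's formula gives

$$r_n^2=\frac n{2\pi e}\,\kappa^2(\pi n)^{1/n}e^{\theta_n/(3n^2)},\qquad0<\theta_n<1. \tag{1}$$

Also $\overline d_a(Q)^2\le E|X+c-a|^2=n/12+\delta^2$.

If $n\ge3$, then $\pi n>e^2>\kappa^{-2n}$, so $n/12\le(\pi e/6)r_n^2$. Since $1\le(\pi e/6)\kappa$, Lemma 3 gives $\overline d_a(Q)^2\le(\pi e/6)\overline d_a(S)^2$. If $n=2$, Lemmas 1 and 3 give

$$\frac16+\delta^2=\frac{3\pi}8\Big(r_2^2+\frac23\delta^2\Big)+\Big(1-\frac\pi4\Big)\delta^2\le\Big(1+\frac\pi8\Big)\overline d_a(S)^2,$$

and $1+\pi/8<\pi e/6$. This proves the first assertion.

Next, the Cauchy–Schwarz inequality and the symmetry of $X$ give

$$\overline d_a(Q)^2\le E|X|\cdot E\frac{|X+c-a|^2}{|X|}=m_n^2+m_nE(|X|^{-1})\,\delta^2.$$

Among regions of volume $1$, the centered ball maximizes the mean of $|x|^{-1}$. Therefore $E(|X|^{-1})\le\frac n{n-1}\kappa/r_n$. If $\rho_n\ge n/(n-1)$, it follows that

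$$\overline d_a(Q)^2\le\rho_n^2(r_n^2+\kappa\delta^2)\le\rho_n^2\,\overline d_a(S)^2.$$

It remains to bound $\rho_n$ from below. By Hölder's inequality,

$$m_n^2\ge\frac{(E|X|^2)^3}{E|X|^4}=\frac{n/12}{1+4/(5n)}.$$

Together with (1), this yields

$$2\log\frac{(n-1)\rho_n}n\ge\log\frac{\pi e}6-\frac4{5n}-\frac{\log(\pi n)}n-\frac1{3n^2}+2\log\Big(1-\frac1{n^2}\Big).$$

The right side increases with $n$, exceeds $0.013$ at $n=14$, and tends to $\log(\pi e/6)$. The other assertions follow. ∎

### 2.3. Absolute norms

A norm is *absolute* if it depends only on $(|x_1|,\dots,|x_n|)$, as do all weighted $l_p$ norms. Such a norm is non-decreasing in each $|x_i|$ [10]. Define

$$\beta=\max_{s\ge1}\frac{s-1+se^{1/s}}{s-1+1/s}=2.9329\ldots$$

The maximum is attained near $s=1.52$. We write $h(Y)=-\int f\log f$ for the entropy of a random variable or vector $Y$ with density $f$.

**Lemma 5.** *Let $Y$ be a bounded real random variable with a bounded density, and let $\alpha=e^{h(Y)}/2$. There is a number $c$ such that*

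$$|c-a|+\alpha\le\beta E|Y-a|\qquad\text{for all }a\in\mathbb R.$$

**Proof.** We need $c$ between the supremum of $a+\alpha-\beta E|Y-a|$ and the infimum of $b-\alpha+\beta E|Y-b|$. So it suffices to prove that

$$|a-b|+2\alpha\le\beta\,(E|Y-a|+E|Y-b|)$$

for all $a,b$. After a translation, $\{a,b\}=\{t,-t\}$ with $t\ge0$. The claim becomes $t+\alpha\le\beta M$, where $M=E\max(|Y|,t)$.

If $M=t$, then $|Y|\le t$ almost surely, so $\alpha\le t$ and the claim holds. Otherwise choose $\lambda>0$ with $M-t=1/(\lambda(1+\lambda t))$, and put $s=1+\lambda t$. Gibbs' inequality gives

$$h(Y)\le\lambda M+\log\int e^{-\lambda\max(|y|,t)}\,\mathrm dy=\frac1s+\log\frac{2s}\lambda.$$

Thus $\lambda\alpha\le se^{1/s}$, while $\lambda t=s-1$ and $\lambda M=s-1+1/s$. The claim follows from the definition of $\beta$. ∎

**Theorem 6.** *For every region $S$ there is an oriented rectangle $R$ of the same volume such that*

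$$\max_{x\in R}\gamma(x-a)\le\beta\,\overline d_a(S)$$

*for every point $a$ and every absolute norm $\gamma$. In particular, $\Lambda(\mathcal R)\le\beta$ for all absolute norms and all demands.*

**Proof.** Let $Y$ be uniform on $S$, and apply Lemma 5 to each coordinate $Y_i$ to obtain $c_i$ and $\alpha_i$. Entropy is subadditive, so $\prod_i2\alpha_i\ge e^{h(Y)}=\mu(S)$. Hence $R(c,\alpha)$ contains an oriented rectangle $R$ of volume $\mu(S)$. For $x\in R$ we have $|x_i-a_i|\le\beta E|Y_i-a_i|$ for all $i$. By monotonicity and Jensen's inequality,

$$\gamma(x-a)\le\beta\,\gamma\big(E|Y_1-a_1|,\dots,E|Y_n-a_n|\big)\le\beta E\gamma(Y-a).\qquad∎$$

Although Theorem 6 controls the farthest point of $R$, its constant is already sharp for the average.

**Theorem 7.** *The supremum of $\Lambda(\mathcal R)$ over all dimensions, absolute norms, demands and volumes is $\beta$. It is approached by demands with two equally weighted customers.*

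**Proof.** Let $s$ attain the maximum defining $\beta$. Put $t=s-1$, $M=t+1/s$ and $\alpha=se^{1/s}$, so that $\beta=(t+\alpha)/M$. Let $Z$ have density $(2s)^{-1}e^{t-\max(|z|,t)}$. Then

$$E|Z-t|=E|Z+t|=E\max(|Z|,t)=M.$$

Fix $\eta>0$. Let $B\subset\mathbb R^m$ be the set where the averages over $i$ of $|z_i-t|$, of $|z_i+t|$ and of $\max(|z_i|,t)$ all lie within $\eta$ of $M$. For large $m$, a vector of $m$ independent copies of $Z$ lies in $B$ with probability at least $1/2$. Its density on $B$ is at most $(2\alpha e^{-\eta})^{-m}$. We can therefore fix $m$ so that $\mu(B)\ge(2\alpha')^m$, where $\alpha'=\alpha e^{-2\eta}$.

Let $n=mN$ and $k=(2\alpha')^n$. Split the coordinates into $N$ blocks $I_j$ of size $m$, and put

$$\gamma(x)=\max_j\frac1m\sum_{i\in I_j}|x_i|.$$

Place the customers at $\pm(t,\dots,t)$. The set $B^N$ has volume at least $k$, and all its points are within distance $M+\eta$ of both customers.

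By Lemma 2, the best oriented rectangle is $[-\alpha',\alpha']^n$. The distance from either customer to a uniform point of this cube is the maximum of $N$ independent, identically distributed variables with essential supremum $t+\alpha'$. Its mean tends to $t+\alpha'$ as $N\to\infty$. So the supremum of the loss is at least $(t+\alpha')/(M+\eta)$, and we let $\eta\to0$. ∎

**Remark 8.** For general norms $\Lambda(\mathcal R)$ is unbounded, even in the plane. Take $\gamma(x)=\max(|x_1+x_2|,L|x_1-x_2|)$, one customer and $k=1$. The best region has average distance $\frac23\sqrt{L/2}$. An oriented rectangle has a side of length at least $1$, so its average distance is at least $L/4$. This is why we now allow rotations.

## 3. The loss under free orientation

Besides standard tools, for which see [11], we use the following results.

**(M)** For every norm $\gamma$ there is a matrix $P$ with $|\det P|=1$ and
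$$E\gamma(PG)\le C\sqrt{\log n}\,\mu(K)^{-1/n}.$$
This is the estimate of Bizeul and Klartag [5] combined with the third-moment bound of [12, 13]. See [6, Theorem 1.4 and the paragraph after it], and [7] for an independent proof. These are recent preprints, and we use (M) only in Theorem 9(a).

**(S)** If the uniform distribution on a convex body $V\subset\mathbb R^N$ has identity covariance, then $1/C\le\mu(V)^{1/N}\le C$. The lower bound is the slicing theorem [14].

**(B)** Every convex body $K\subset\mathbb R^n$ contains an ellipsoid of volume at least $(C\sqrt n)^{-n}\mu(K)$ [15].

**(V)** For every convex body $L\subset\mathbb R^n$ there is an origin-symmetric polytope $K$ such that every affine image of $L$ inside $K$ has volume at most $(C/\sqrt n)^n\mu(K)$ [9, Corollary 3.9].

### 3.1. Upper bounds

The upper bounds are short consequences of these results.

**Theorem 9.** *The following hold for every demand and every $k$.*

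*(a) If $\gamma$ is a norm, then $\Lambda(\mathcal R^*)\le C\sqrt{\log n}$. The same bound holds for $\Lambda(\mathcal A(S_0))$ for every convex body $S_0$.*

*(b) If $\gamma$ is a gauge, then $\Lambda(\mathcal R^*)\le C\sqrt n$.*

**Proof.** Assume $k=1$. It suffices to find a member $S'$ of the family with volume $1$ and $\overline d_0(S')\le\lambda\mu(K)^{-1/n}$, where $\lambda$ has the stated order. Indeed, if $S$ has volume $1$ and centroid $c$, then by Lemma 1

$$\overline d_a(c+S')\le\gamma(c-a)+\overline d_0(S')\le(1+2\lambda)\,\overline d_a(S).$$

(a) Write the matrix in (M) as $P=UDU'$, with $U,U'$ orthogonal and $D$ diagonal. Then $S'=UD[-\frac12,\frac12]^n$ is a rectangle of volume $1$. Since $E|G_i|>\frac12$, the contraction principle gives
$$\overline d_0(S')\le E\gamma(UDG)=E\gamma(PG).$$

For a convex body $S_0$, (S) provides an affine image $S_1$ of volume $1$ on which the mean of $|x|$ is at most $C\sqrt n$. The average of $\overline d_0(POS_1)$ over orthogonal matrices $O$ is this mean times $E\gamma(PG)/E|G|$. So some $S'=POS_1$ will do.

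(b) Along the axes of the ellipsoid in (B) one can inscribe a rectangle that occupies a proportion $(2/\sqrt n)^n/\omega_n\ge C^{-n}$ of it. Dilate this rectangle about the origin until its volume is $1$. The result lies in $C\sqrt n\,\mu(K)^{-1/n}K$. ∎

### 3.2. A lower bound for norms

The bad norms will be

$$\gamma_H(y)=\max(\|y\|_\infty,\|Hy\|_\infty),$$

with $H$ uniformly distributed in the set $\mathcal B$ of $n\times n$ matrices of operator norm at most $1$. Random norms of this kind go back to Gluskin [8]. The difficulty is to handle all linear images of an arbitrary region at once. We do this by an integration in the space of matrices, in place of the nets used in [8, 9].

For a region $S$ of volume $1$, let

$$V(S)=\Big\{T\in\mathbb R^{n\times n}:\int_S\|Tx\|_\infty\,\mathrm dx\le1\Big\}.$$

This is a convex body, invariant under permutations and sign changes of the rows. The first step of the next proof is the fiber symmetrization of matrix bodies; see [16] and the references there.

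**Lemma 10.** *For every region $S$ of volume $1$, $\ \mu(V(S))^{1/n^2}\le C/\sqrt{n\log n}$.*

**Proof.** We first show that Steiner symmetrization of $S$ does not decrease $\mu(V(S))$. After a rotation, we may symmetrize in the last coordinate. Write $x=(z,s)$ and $T=(T',w)$, so that $Tx=T'z+sw$. Let $S^*$ be the symmetral.

Suppose the fiber $S_z$ has measure $\ell>0$ and centroid $b=b(z)$. For every convex $\varphi$,

$$\int_{S_z}\varphi(s)\,\mathrm ds\ge\int_{-\ell/2}^{\ell/2}\varphi(b+s)\,\mathrm ds.$$

To see this, subtract from $\varphi$ the affine function that agrees with it at $b\pm\ell/2$. That function contributes equally to both sides, and the remainder is non-positive between these two points and non-negative elsewhere.

Hence, if $(T_1',w)$ and $(T_2',w)$ belong to $V(S)$, then

$$\int_{S^*}\|T_i'z+(b(z)+s)w\|_\infty\,\mathrm dz\,\mathrm ds\le1,\qquad i=1,2.$$

Replace $s$ by $-s$ for $i=2$ and use the triangle inequality. This gives $(\frac12(T_1'-T_2'),w)\in V(S^*)$. The Brunn–Minkowski inequality for each fixed $w$ now yields $\mu(V(S^*))\ge\mu(V(S))$.

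Suitable successive symmetrals of $S$ stay in a fixed ball and converge in measure to the centered ball of volume $1$ [17]. It is therefore enough to treat that ball. For it,

$$\int_S\|Tx\|_\infty\,\mathrm dx=\frac{r_n}{E|G|}\,E\|TG\|_\infty.$$

So the rows $\theta_j$ of any $T\in V(S)$ satisfy $E\max_j|\langle\theta_j,G\rangle|\le C$. In particular $|\theta_j|\le C$.

By Sudakov's inequality, there is $\delta=C/\sqrt{\log n}$ such that every $\delta$-separated set of rows has at most $m=\lfloor\sqrt n\rfloor$ elements. Thus there are $m$ rows such that every other row is within $\delta$ of one of them. Counting the choices of these rows and the assignments of the others, we get

$$\mu(V(S))\le2^nm^n\,\omega_n^n\,C^{nm}\,\delta^{n(n-m)}.$$

Take the $n^2$-th root, and use that $\omega_n^{1/n}\le C/\sqrt n$ and that $(\log n)^{m/n}$ is bounded. ∎

**Lemma 11.** *Let $V\subset\mathbb R^N$ be an origin-symmetric convex body whose uniform distribution has covariance $\sigma^2I$. If $J$ is a linear map of operator norm at most $1$, then*

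$$\mu\{y\in V:Jy\in V\}\ge(4\pi e\sigma^2)^{-N/2}\mu(V)^2.$$

**Proof.** Let $Y,Y'$ be independent and uniform on $V$. The density $f$ of $Y'-JY$ is even and log-concave, so it is largest at $0$. The left side equals $f(0)\mu(V)^2$. The covariance of $Y'-JY$ is at most $2\sigma^2I$, and Gaussians maximize entropy. Hence $-\log f(0)\le h(Y'-JY)\le\frac N2\log(4\pi e\sigma^2)$. ∎

**Lemma 12.** *Let $V\subset\mathbb R^{n\times n}$ be a convex body invariant under permutations and sign changes of the rows. With probability at least $1-4^{-n^2}$ over $H\in\mathcal B$, every $T$ with $T\in V$ and $HT\in V$ satisfies*

$$|\det T|^{1/n}\le C\sqrt n\,\mu(V)^{1/n^2}.$$

**Proof.** Put $N=n^2$. The assertion is unchanged if $V$ is multiplied on the right by an invertible matrix. The rows of a uniform element of $V$ are uncorrelated and have a common covariance. So we may assume that the covariance of $V$ is the identity, and then $C^{-N}\le\mu(V)\le C^N$ by (S).

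Let $W_H=\{T\in V:HT\in V\}$. By Lemma 11,

$$\mu(W_H)\ge C^{-N}\qquad\text{for all }H\in\mathcal B. \tag{2}$$

For invertible $T$, the map $H\mapsto HT$ has Jacobian $|\det T|^n$. Therefore

$$\int_{\mathcal B}\int_{W_H}|\det T|^n\,\mathrm dT\,\mathrm dH\le\mu(V)^2\le C^N.$$

A standard Gaussian matrix has density at most $1$, and has norm at most $4\sqrt n$ with probability at least $1/2$. So $\mu(\mathcal B)\ge(C\sqrt n)^{-N}$. By Markov's inequality, with probability at least $1-4^{-N}$,

$$\int_{W_H}|\det T|^n\,\mathrm dT\le(C\sqrt n)^N. \tag{3}$$

We now pass from this integral to the maximum. Fix an invertible $T_0\in W_H$. For $T\in W_H$, factor the polynomial

$$q_T(s)=\det(T_0+s(T-T_0))=\det T_0\prod_j(1-s/z_j),$$

which has at most $n$ complex roots $z_j$. For $s\in[\frac12,1]$, we have $|1-s/z|\ge\frac12$ if $|z|\ge2$, and $|1-s/z|\ge\frac12|s-\operatorname{Re}z|$ otherwise. In both cases the mean of $\log|1-s/z|$ over $[\frac12,1]$ is at least $-\log(8e)$. Jensen's inequality gives

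$$2\int_{1/2}^1|q_T(s)|^n\,\mathrm ds\ge(8e)^{-N}|\det T_0|^n.$$

The map $T\mapsto T_0+s(T-T_0)$ sends the convex set $W_H$ into itself and has Jacobian $s^N\ge2^{-N}$. Changing variables and averaging over $s$, we obtain

$$\int_{W_H}|\det T|^n\,\mathrm dT\ge(16e)^{-N}\mu(W_H)\,|\det T_0|^n.$$

With (2) and (3), this gives $|\det T_0|^{1/n}\le C\sqrt n$. Since $\mu(V)^{1/N}\ge1/C$, the lemma follows. ∎

**Theorem 13.** *Let $S_1,\dots,S_m$ be any regions in $\mathbb R^n$, with $m\le2^{n^2}$. There is a norm, whose unit ball is a polytope with at most $4n$ facets, such that for one customer and every $k$*

$$\Lambda\big(\mathcal A(S_1)\cup\dots\cup\mathcal A(S_m)\big)\ge\frac{\sqrt{\log n}}C.$$

**Proof.** We may place the customer at the origin, take $k=1$, and assume that each $S_i$ has volume $1$ and centroid $0$. By the union bound, some $H\in\mathcal B$ satisfies the conclusion of Lemma 12 for all the bodies $V(S_i)$. Take $\gamma=\gamma_H$.

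Lemma 11 for the cube $[-1,1]^n$ gives $\mu(K)\ge4^n(4\pi e/3)^{-n/2}\ge1$. By Lemma 1, the best region has average distance at most $1$.

Now let $S=c+TS_i$ with $|\det T|=1$, and put $\lambda=\overline d_0(TS_i)$. The centroid of $S$ is $c$, so
$$\lambda\le\overline d_0(S)+\gamma(c)\le2\,\overline d_0(S).$$
Both $T/\lambda$ and $HT/\lambda$ belong to $V(S_i)$. Lemmas 12 and 10 give

$$\frac1\lambda=|\det(T/\lambda)|^{1/n}\le C\sqrt n\,\mu(V(S_i))^{1/n^2}\le\frac C{\sqrt{\log n}}.\qquad∎$$

### 3.3. A lower bound for gauges

An asymmetric gauge can make the average distance control the largest one. This allows a reduction to (V).

**Theorem 14.** *For every convex body $S_0\subset\mathbb R^n$ there is a gauge such that, for one customer and every $k$, $\Lambda(\mathcal A(S_0))\ge\sqrt n/C$.*

**Proof.** Place the customer and the centroid of $S_0$ at the origin. The body $L=S_0\cap(-S_0)$ has volume at least $2^{-n}\mu(S_0)$ [18]. Let $K_0$ be the polytope given by (V) for $L$, and let $\|\cdot\|$ be its norm. By homogeneity we may take $k=\mu(K_0)$.

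Choose a vector $u$ and a linear form $\varphi$ of dual norm $1$ with $\varphi(u)=\|u\|=1$. For $M>0$ define the gauge

$$\gamma_M(y)=\|y\|+M\max\{0,\ \|y\|-3\varphi(y)\}.$$

Its unit ball contains $\frac23u+\frac13K_0$. By Lemma 1, the best region has average distance at most $3$.

Suppose that, for every $M$, some image $c_M+T_MS_0$ of volume $k$ has average $\gamma_M$-distance at most $\lambda$. The mean of $\|c+Tx\|$ over $S_0$ is a norm on the pairs $(c,T)$, so a subsequence converges as $M\to\infty$. The limit $S=c+TS_0$ has volume $k$, and the mean of $\|y\|$ over it is at most $\lambda$. Moreover $\|y\|\le3\varphi(y)$ throughout $S$.

In particular $\varphi\ge0$ on $S$ and $\varphi(c)\le\lambda$. If $y\in c+TL$, then both $y$ and $2c-y$ lie in $S$, so $\varphi(y)\le2\lambda$ and $\|y\|\le6\lambda$. Thus $c+TL\subset6\lambda K_0$. By (V), $2^{-n}\le(6\lambda C/\sqrt n)^n$, that is, $\lambda\ge\sqrt n/(12C)$.

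For $\lambda$ equal to half this bound, some $M$ therefore admits no such image. The loss for $\gamma_M$ is at least $\lambda/3$. ∎

Every rectangle is an affine image of the cube. Theorems 9, 13 and 14 thus give the following.

**Corollary 15.** *Up to absolute constant factors, the supremum of $\Lambda(\mathcal R^*)$ over all demands and volumes is $\sqrt{\log n}$ when $\gamma$ ranges over the norms on $\mathbb R^n$, and $\sqrt n$ when it ranges over the gauges.*

## 4. An example

Theorem 4 says that one customer is the worst Euclidean demand when $n\ge14$. This fails in the plane.

Take $k=1$ and two equally weighted customers at $\pm(\frac12,\frac12)$. By Lemma 2, the best oriented rectangle is the unit square with the customers at opposite corners. Its average distance is $(\sqrt2+\log(1+\sqrt2))/3$.

The sublevel sets of the Weber objective are the ellipses with foci at the customers. The one of area $1$ has major semi-axis $u$ and eccentricity $\varepsilon$ given by

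$$u^2=\frac14+\sqrt{\frac1{16}+\frac1{\pi^2}},\qquad\varepsilon^2=\frac1{2u^2}.$$

The equality case of Lemma 1, for the gauge used in Lemma 3, shows that its average distance is $u(2+\varepsilon^2)/3$. The values are compared in Table 1.

**Table 1.** Euclidean loss in the plane, $k=1$

| Demand | Best oriented rectangle | Best region | Loss |
|---|---|---|---|
| One customer | 0.3826 | 0.3761 | 1.0172 |
| Customers at $\pm(\frac12,\frac12)$ | 0.7652 | 0.7454 | 1.0265 |

## 5. Conclusions

The cost of the rectangular model of [1] is governed by the distance in use. It is bounded by a sharp constant, whatever the demand and the dimension, for the Euclidean norm and for absolute norms. With free orientation, its worst value has order $\sqrt{\log n}$ for norms and $\sqrt n$ for gauges. For norms, even a catalogue of $2^{n^2}$ arbitrary shapes with all their affine images does not improve the order.

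We have not determined the exact Euclidean worst case for $2\le n\le13$. In the plane, the example and the proof of Theorem 4 place it between $1.026$ and $\sqrt{1+\pi/8}<1.181$.
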